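\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\codim}{codim}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{faster skew-sparse matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

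\begin{abstract}
Let $p$ be a prime. Huang, Ye and Gao multiply two $(p-1)\times(p-1)$ matrices by
$\Ot(T^{\omega-2}p^2)$ operations in $\Q$, where $T$ is the size of the sumset of their skew
supports. We give a deterministic algorithm with complexity
$\Ot(p^2+pT^{2\omega/3+\epsilon})$ in the same model. It is softly quadratic for
$T\le p^{\tau}$ with any fixed $\tau<2/3$. For arbitrary factors whose product has
skew-sparsity $p^\tau$, we prove that the non-uniform arithmetic complexity over $\Q$ is exactly
$p^{\mu(\tau)+o(1)}$, where $\mu(\tau)=\max\{2,\omega(\frac{1+\tau}2,1,\frac{1+\tau}2)\}$. The
upper bound here uses a precomputation that depends on $p$ and on the skew support of the
product. For integer matrices, a Monte Carlo algorithm attains the same exponent in bit
complexity without precomputation.
\end{abstract}

\maketitle

\section{introduction}
The cost of most problems in linear algebra is governed by the exponent $\omega$ of matrix
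multiplication. More generally, $\omega(a,b,c)$ denotes the exponent of multiplying an
$N^a\times N^b$ matrix by an $N^b\times N^c$ matrix. The line of work that began with Strassen
\cite{Str69} and passed through Coppersmith and Winograd \cite{CW90} gave $\omega<2.3712$
\cite{Dup26}. In characteristic zero this was recently lowered to $\omega\le 9/4$ \cite{Ope26},
and the new method was extended to rectangular shapes in \cite[Corollary~1.2]{Uzn26}:
\begin{equation}\label{eq:rect}
\omega(1,k,1)=2\quad(0\le k\le \tfrac12),\qquad
\omega(1,k,1)\le 1+k+\frac1{4k}\quad(k\ge\tfrac12).
\end{equation}

Structured matrices can often be multiplied faster. For a prime $p$, Huang, Ye and Gao
\cite{HYG} view a $(p-1)\times(p-1)$ rational matrix as a skew polynomial over the $p$-th
cyclotomic field, and call the number of its terms the \emph{skew-sparsity} of the matrix.
Building on \cite{CL17,GHS20}, they compute $AB$ deterministically by $\Ot(T^{\omega-2}p^2)$
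operations, where $T$ is the size of the sumset of the supports of $A$ and $B$. They also give a
Monte Carlo algorithm with error probability $\nu$ and complexity
$\Ot(t^{\omega-2}p^2+p^2\log\frac1\nu)$, where $t\le T$ is the skew-sparsity of $AB$. If $T$ or
$t$ equals $p^\tau$, rectangular multiplication immediately lowers the exponent of these
algorithms to $\omega(1,\tau,1)$. We take this as the bound to beat.

Two neighbouring problems are relevant. Skew polynomials of \emph{degree} $d$ can be multiplied
by about $d^{(\omega+1)/2}$ operations in the coefficient field \cite{PW18}, or $d^{25/16}$ if
one uses \eqref{eq:rect}. For an extension of degree $n>d$, the optimal bound of about
$d^{\omega-1}n$ operations in the base field is known for split, Kummer and Artin extensions
\cite{CY24} and for finite fields \cite{YCQ26}. These optimal algorithms cover neither
cyclotomic extensions of $\Q$ nor arbitrary supports. Next, if a product of $n\times n$ matrices
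has $n^{1+\tau}$ nonzero \emph{entries}, the optimal exponent is again $\omega(1,\tau,1)$
\cite{ABFK24,BGGW25}. When the nonzero entries are spread evenly over rows and columns, Jacob
and St\"ockel \cite{JS15} do better by compressing the product on both sides.

We improve both bounds of \cite{HYG}. Put
\begin{equation}\label{eq:mu}
\mu(\tau)\coloneqq\max\Bigl\{2,\ \omega\Bigl(\frac{1+\tau}2,1,\frac{1+\tau}2\Bigr)\Bigr\}
\le\max\Bigl\{2,\frac{(5+\tau)^2}{16}\Bigr\},\qquad 0\le\tau\le1,
\end{equation}
where the inequality follows from \eqref{eq:rect} by homogeneity. Theorem~\ref{thm:sumset} gives
a deterministic algorithm with complexity $\Ot(p^2+pT^{2\omega/3+\epsilon})$, under the
hypotheses and in the model of \cite{HYG}. Theorem~\ref{thm:product} reaches the exponent
$\mu(\tau)$ when only the product is skew-sparse. It is non-uniform: it does not count a
precomputation depending on $p$ and on the support of $AB$. Theorem~\ref{thm:bit} removes the
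precomputation for integer matrices in the bit model. Finally, Theorem~\ref{thm:lower} shows
that $\mu(\tau)$ is optimal for arbitrary factors and for every support of the product, even
among algebraic algorithms with divisions, branching and coin tosses.

The table shows the exponents of $p$ that result from \eqref{eq:rect}.
\begin{center}
\renewcommand{\arraystretch}{1.25}\small
\begin{tabular}{lllll}
\hline
algorithm & $p^\tau$ & cost model & exponent $2$ up to & exponent beyond\\
\hline
\cite{HYG} & $T$ or $t$ & arithmetic & $\tau=0$ & $2+\tau/4$\\
\cite{HYG}, rectangular & $T$ or $t$ & arithmetic & $\tau=1/2$ & $1+\tau+1/(4\tau)$\\
Theorem~\ref{thm:sumset} & $T$ & arithmetic & $\tau=2/3$ & $1+3\tau/2$\\
Theorem~\ref{thm:product} & $t$ & non-uniform arithmetic & $\tau=4\sqrt2-5>0.656$ & $(5+\tau)^2/16$\\
Theorem~\ref{thm:bit}(i) & $t$ & bit & $\tau=4\sqrt2-5$ & $(5+\tau)^2/16$\\
Theorem~\ref{thm:bit}(ii) & $T$ & bit & $\tau=\sqrt3-1>0.732$ & $1+(1+\sqrt3)\tau/2$\\
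\hline
\end{tabular}
\end{center}
The third row is strictly better than the second for $1/2<\tau<1/\sqrt2$. The fourth and fifth
are strictly better than the second for all $1/2<\tau<1$, since
$1+\tau+\frac1{4\tau}-\frac{(5+\tau)^2}{16}=\frac{(1-\tau)^2(4-\tau)}{16\tau}$.

\section{preliminaries}
This section fixes notation and collects the known results that we use. Throughout, $p$ is an
odd prime, $n=p-1$, and $\epsilon>0$ is an arbitrary constant. The symbol $\Ot$ hides factors
polylogarithmic in $p$ and in its argument.

\subsection{cyclotomic field and skew polynomials}
Let $\beta=\exp(2\pi\sqrt{-1}/p)$ and $K=\Q(\beta)$, with trace $\Tr\colon K\to\Q$. Fix a
primitive root $r$ modulo $p$, and let $\sigma$ be the automorphism $\beta\mapsto\beta^r$. We
represent elements of $K$ in the normal basis $v_j=\sigma^j(\beta)$, $j\in\Z_n$. An
\emph{operation in $K$} is a field operation or an application of a power of $\sigma$. It costs
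$\Ot(p)$ operations in $\Q$ \cite{CK91,GG13}.

The ring $K[x^{\pm1};\sigma]$ consists of finite sums $f=\sum_{e\in\Z}c_ex^e$, multiplied by the
rule $xc=\sigma(c)x$. It acts on $K$ by $f(b)=\sum_ec_e\sigma^e(b)$. Since
$f(\beta^l)=\sum_ec_ev_e^l$, fast algorithms for transposed Vandermonde matrices give the
following.

\begin{lemma}[\cite{KL88,GHS20}]\label{lem:vand}
If $f$ has $s$ terms, the values $f(\beta^l)$, $0\le l<D$, can be computed by $\Ot(s+D)$
operations in $K$. If $\supp f$ lies in a given set of at most $D$ integers that are distinct
modulo $n$, then $f$ can be recovered from these values by $\Ot(D)$ operations in $K$.
\end{lemma}

\subsection{skew-sparse matrices}
We identify $\Q$-linear maps $K\to K$ with matrices in $\Q^{n\times n}$ acting on coordinate
columns, and write $\varphi(f)$ for the matrix of $b\mapsto f(b)$. Thus
$\varphi(fg)=\varphi(f)\varphi(g)$. (Rows are used in \cite{HYG}. This transposes all matrices
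and does not affect complexity.) Put $W=(v_{i+j})_{i,j\in\Z_n}$.

\begin{lemma}[{\cite[Section~3.1]{HYG}}]\label{lem:convert}
We have $W^{-1}=\frac1p(v_{i+j}^{-1}-1)_{i,j}$. Every $C\in\Q^{n\times n}$ is uniquely of the
form $\varphi(\sum_{e=0}^{n-1}c_ex^e)$, and one can pass between $C$ and $(c_e)_e$ by $\Ot(p^2)$
operations in $\Q$.
\end{lemma}

Indeed $(C(v_j))_j=W(c_e)_e$, and multiplication by $W^{\pm1}$ is a cyclic convolution over $K$.
We call the $c_e$ the \emph{skew coefficients} of $C$ and $\{e\in\Z_n:c_e\ne0\}$ its \emph{skew
support}. The size of this set is the skew-sparsity. For $S\subseteq\Z_n$, let $\cL_S$ be the
space of matrices with skew support contained in $S$. It has dimension $n|S|$, and
$\cL_I\cL_J\subseteq\cL_{I+J}$.

The matrix $W$ sends the coordinates of $b\in K$ to $(\sigma^i(b))_i$. Hence
\begin{equation}\label{eq:diag}
\widehat C\coloneqq WCW^{-1}\quad\text{satisfies}\quad\widehat C_{i,i+e}=\sigma^i(c_e).
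\end{equation}
So after extension of scalars, a skew-sparse matrix has few nonzero cyclic diagonals
(cf.\ \cite{CY24}).

\subsection{rectangular matrix multiplication}\label{subsec:rect}
Let $\MM(a,b,c)$ be the cost of multiplying an $a\times b$ by a $b\times c$ matrix, with
dimensions rounded up, and let $\langle a,b,c\rangle$ be the corresponding bilinear map. We use
the following standard facts \cite{LR83}, \cite[Chapter~15]{BCS97}. The function
$\omega(\cdot,\cdot,\cdot)$ is symmetric, homogeneous, convex and nondecreasing. Increasing one
argument by $\delta$ increases it by at most $\delta$. It is the same over $\Q$ and
$\mathbb C$, and
\begin{equation}\label{eq:border}
p^{\omega(\log_pa,\,\log_pb,\,\log_pc)}\le\underline R(\langle a,b,c\rangle),
\end{equation}
where $\underline R$ is the border rank over $\mathbb C$. Up to $\epsilon$, each exponent is
attained by recursive use of one bilinear algorithm with rational coefficients. Such an
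algorithm also works over $K$. On integers of $h$ bits it costs $\Ot(h)$ bit operations per
arithmetic operation.

\subsection{hitting sets}
All choices in our deterministic algorithms are made by the greedy method.

\begin{lemma}[\cite{Lov75}]\label{lem:greedy}
Given $N\ge1$ subsets of a finite set $\Omega$, each of size at least $s$, one can find a set of
at most $1+(|\Omega|/s)\ln N$ elements of $\Omega$ that meets all of them. The time is softly
linear in the size of the input.
\end{lemma}

\section{deterministic multiplication of skew-sparse matrices}
The baby-step giant-step method of \cite{PW18} reduces a product of skew polynomials of degree
$d$ to a matrix product of shape $\langle\sqrt d,\sqrt d,d\rangle$. We change it in two ways.
The steps are drawn from the supports and their sumset, which removes the dependence on the
degree. We also split exponents into residue classes, which makes the matrix product square.
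The resulting exponent $2\omega/3$ was suggested by Strassen's bound on the asymptotic rank of
an arbitrary tensor \cite{Str88}, which comes from a similar balancing.

In this section $I,J\subseteq\Z$ are nonempty, and each lies in an interval of $n$ integers. We
put
\[
E=I+J\subseteq\Z,\qquad m=\lceil|E|^{1/3}\rceil,\qquad
f=\sum_{i\in I}a_ix^i,\qquad g=\sum_{j\in J}b_jx^j.
\]
Coefficients are allowed to be zero. Note that $|I|,|J|\le|E|\le m^3$.

\subsection{residue classes of exponents}
For a prime $q$, we call $e\in E$ \emph{$q$-light} if at most $m^2$ elements of $E$ are
congruent to $e$ modulo $q$.

\begin{lemma}\label{lem:primes}
In time $\Ot(m^4)$ one can find $O(\log p)$ primes $q=\Ot(m)$, none dividing $n$, such that each
$e\in E$ is $q$-light for at least one of them.
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of the first $2m\lceil\log_2(2n)\rceil$ primes that do not divide $n$.
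They have size $\Ot(m)$. A nonzero difference of elements of $E$ is less than $2n$ in absolute
value, so it has at most $\log_2(2n)$ prime divisors. Fix $e\in E$. On average over
$q\in\mathcal P$, the number of other elements of $E$ congruent to $e$ is at most
$(|E|-1)/(2m)<m^2/2$. Hence $e$ is $q$-light for at least half of the primes in $\mathcal P$.
Now apply Lemma~\ref{lem:greedy} with $\Omega=\mathcal P$.
\end{proof}

\subsection{reduction to a square matrix product}

\begin{lemma}\label{lem:square}
Let $q=\Ot(m)$ be a prime not dividing $n$. One can split the terms of $g$ as $g=g'+g''$, where
$g''$ has at most $qm$ terms, and compute the coefficients of $fg'$ at all $q$-light exponents.
The cost is $\Ot(m^{2\omega+\epsilon})$ operations in $K$ and $\Ot(m^5)$ operations on indices.
\end{lemma}

\begin{proof}
For a skew polynomial $u$, let $u_{[\gamma]}$ be the sum of its terms with exponent congruent to
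$\gamma$ modulo $q$. Call $\gamma\in\Z_q$ \emph{full} if at least $m$ elements of $J$ lie in the
class $\gamma$, and in that case let $J_\gamma$ consist of exactly $m$ of them. Put
\[
g'=\sum_{\gamma\text{ full}}g_{[\gamma]},\qquad g''=g-g',\qquad
J'=\bigcup_{\gamma\text{ full}}J_\gamma .
\]
Then $g''$ has at most $qm$ terms and $|J'|\le qm$. If no class is full, there is nothing to
compute.

The sets $i+J_\gamma$, for $i\in I$ and $\gamma$ full, are at most $qm^3$ subsets of $E$ of size
$m$. By Lemma~\ref{lem:greedy} we find, in time $\Ot(m^5)$, a set $H\subseteq E$ of size
$\Ot(m^2)$ that meets all of them. For each pair $(i,\gamma)$ choose one
$k(i,\gamma)\in J_\gamma$ with $i+k(i,\gamma)\in H$. Define $P\in K^{H\times J'}$ by
\[
P_{i+k,\,k}=\sigma^{-(i+k)}(a_i)\quad\text{for }k=k(i,\gamma),
\]
and let all other entries be zero. The position $(i+k,k)$ determines $i$ and $\gamma$, so no
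entry is defined twice.

For $k\in J'$ put $G_k=x^{-k}g_{[k]}$. If $k=k(i,\gamma)$ and $h=i+k$, then
$x^hP_{h,k}G_k=a_ix^ig_{[\gamma]}$. Summing over all pairs $(i,\gamma)$ gives
\[
fg'=\sum_{h\in H}x^h\sum_{k\in J'}P_{h,k}G_k .
\]
Every exponent of every $G_k$ is divisible by $q$. So the summand indexed by $h$ contributes
only to the class of $h$. Let $Q_{k,l}=G_k(\beta^l)$ for $k\in J'$ and $0\le l<m^2$. Then
\begin{equation}\label{eq:values}
(fg')_{[\rho]}(\beta^l)=\sum_{h\in H,\ h\equiv\rho\ (\mathrm{mod}\ q)}
\sigma^h\bigl((PQ)_{h,l}\bigr),\qquad\rho\in\Z_q,\quad0\le l<m^2 .
\end{equation}
Two elements of $E$ in the same class modulo $q$ are distinct modulo $n$. Otherwise they would
differ by exactly $n$, which $q$ does not divide. So if $\rho$ is the class of a $q$-light
exponent, Lemma~\ref{lem:vand} recovers $(fg')_{[\rho]}$ from \eqref{eq:values}.

We now count operations in $K$. By Lemma~\ref{lem:vand}, all the values
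$g_{[\gamma]}(\beta^l)$ cost $\Ot(|J|+qm^2)=\Ot(m^3)$. Since
$Q_{k,l}=\sigma^{-k}(g_{[k]}(\beta^l))$, the matrices $P$ and $Q$ are formed by $\Ot(m^4)$
operations. All their dimensions are $\Ot(m^2)$, so $PQ$ costs $\Ot(m^{2\omega+\epsilon})$. The
sums \eqref{eq:values} cost $\Ot(m^4)$, and the interpolations cost $\Ot(qm^2)$.
\end{proof}

\subsection{multiplication of sparse skew polynomials}
To handle the remainder $fg''$ we exchange the two factors. The additive map defined by
$(cx^e)^*=x^{-e}c=\sigma^{-e}(c)x^{-e}$ satisfies $(fg)^*=g^*f^*$ and $f^{**}=f$. It replaces
$I,J,E$ by $-I,-J,-E$, and $-e$ is $q$-light in $-E$ exactly when $e$ is $q$-light in $E$.

\begin{algorithm}[!ht]
\caption{multiplication of sparse skew polynomials}\label{alg:skew}
\begin{algorithmic}[1]
\Require $f,g\in K[x^{\pm1};\sigma]$ supported on $I$ and $J$.
\Ensure $fg$.
\State compute $E=I+J$ and the primes of Lemma~\ref{lem:primes}.
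\For{each of these primes $q$}
\State\label{st:one} apply Lemma~\ref{lem:square} to $(f,g)$, obtaining $g=g'+g''$ and the
$q$-light coefficients of $fg'$.
\State\label{st:two} apply it to $((g'')^*,f^*)$, obtaining $f=f'+f''$ and the $q$-light
coefficients of $f'g''$.
\State\label{st:three} compute $f''g''$ term by term.
\State record the $q$-light coefficients of $fg'+f'g''+f''g''$ as those of $fg$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:skew}
Algorithm~\ref{alg:skew} computes $fg$ by $\Ot(p|E|^{2\omega/3+\epsilon})$ operations in $\Q$
and on indices.
\end{proposition}

\begin{proof}
In each iteration $fg=fg'+f'g''+f''g''$, and every exponent in $E$ is light in some iteration.
So the output is correct.

There are $O(\log p)$ iterations. Steps~\ref{st:one} and~\ref{st:two} cost
$\Ot(m^{2\omega+\epsilon})$ operations in $K$. Step~\ref{st:three} costs
$O(q^2m^2)=\Ot(m^4)$. The work on indices, including the computation of $E$, is
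$\Ot(|E|^2+m^5)=\Ot(p|E|)$. The bound follows since $m=O(|E|^{1/3})$.
\end{proof}

\begin{theorem}\label{thm:sumset}
Let $A\in\cL_I$ and $B\in\cL_J$ with $I,J\subseteq\Z_n$, and let $T$ be the size of $I+J$ in
$\Z_n$. Then $AB$ can be computed deterministically, without precomputation, by
\[
\Ot\bigl(p^2+pT^{2\omega/3+\epsilon}\bigr)
\]
operations in $\Q$. In particular, $\Ot(p^2)$ operations suffice if $T\le p^\tau$ for a fixed
$\tau<2/3$.
\end{theorem}

\begin{proof}
Convert $A$ and $B$ to skew polynomials with exponents in $\{0,\dots,n-1\}$ by
Lemma~\ref{lem:convert}. The sumset of their supports in $\Z$ has at most $2T$ elements.
Multiply them by Algorithm~\ref{alg:skew}, reduce the exponents modulo $n$ and convert back.
The last assertion follows from $\omega\le9/4$.
\end{proof}

\section{randomized multiplication with a skew-sparse product}
We now let $A$ and $B$ be arbitrary, and assume only that $AB$ has skew-sparsity $t$. By
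\eqref{eq:diag}, $\widehat{AB}$ has $t$ nonzero entries in each row and column. This is the
balanced situation of \cite{JS15}. However, the entries of $\widehat A$ and $\widehat B$ lie in
$K$, and compressing them costs an extra factor $p$ over $\Q$. We stay over $\Q$ by computing a
few blocks of order $\Ot(\sqrt{pt})$ of a matrix equivalent to $AB$, and recovering the rest by
transposed bivariate interpolation.

\subsection{finding the skew support}
The next lemma replaces the doubling and verification loop of \cite{HYG}. Diagonal sums of a
matrix product are computed by convolutions, as in Pagh's algorithm \cite{Pag13}.

\begin{lemma}\label{lem:support}
Given $A,B\in\Q^{n\times n}$ and $\nu\in(0,1)$, one can compute a subset of the skew support of
$AB$ that equals it with probability at least $1-\nu$, by $\Ot(p^2+p\log\frac1\nu)$ operations
and coin tosses. For integer entries of at most $h$ bits, the bit complexity is
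$\Ot(p^2(h+\log\frac1\nu))$.
\end{lemma}

\begin{proof}
Let $c_e$ be the skew coefficients of $AB$. Choose $\lambda=\sum_jy_jv_j$, where the $y_j$ are
independent random integers of $\lceil\log_2(n/\nu)\rceil$ bits. If $c_e\ne0$, then
$\Tr(\lambda c_e)$ is a nonzero linear form in the $y_j$, so it vanishes with probability at
most $\nu/n$. We return $\{e:\Tr(\lambda c_e)\ne0\}$.

To find this set, compute $A'=\varphi(\lambda)A$ by $n$ multiplications in $K$. By
\eqref{eq:diag}, the trace of the matrix $\varphi(cx^e)$ is $\Tr(c)$ if $n\mid e$ and zero
otherwise. Therefore
\[
\Tr(\lambda c_e)=\tr\bigl(A'B\varphi(x^{-e})\bigr)
=\sum_{k\in\Z_n}\sum_{i\in\Z_n}A'_{i,k}B_{k,i-e}.
\]
For each $k$, the inner sums for all $e$ form one cyclic convolution of length $n$. Both bounds
follow from fast polynomial multiplication.
\end{proof}

\subsection{interpolation at roots of unity}
Fix $S\subseteq\Z_n$ of size $t\ge1$. The ring $R=K^S$ has dimension $nt$ over $\Q$ and carries
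the nondegenerate form $(\xi,\eta)=\sum_{e\in S}\Tr(\xi_e\eta_e)$. For $S'\subseteq S$ we regard
$K^{S'}$ as an ideal of $R$. Given $\theta_1,\theta_2\in\F_p^\times$, define a ring homomorphism
\[
\pi\colon\Q[z,w]\to R,\qquad z\mapsto(\beta^{\theta_1})_{e\in S},\qquad
w\mapsto(\beta^{\theta_2r^e})_{e\in S}.
\]
Let $V(a,b)$ be the image of the polynomials with $\deg_z<a$ and $\deg_w<b$. For
$C\in\Q^{n\times n}$ and $i,j\in\F_p$, put $C[i,j]=\Tr(\beta^iC(\beta^j))$. If $C\in\cL_S$ has
skew coefficients $c=(c_e)\in R$, then
\begin{equation}\label{eq:sample}
C[\theta_1i,\theta_2j]=\bigl(c,\pi(z^iw^j)\bigr).
\end{equation}

\begin{lemma}\label{lem:rank}
Let $1\le a,b\le p$ be integers. If $\theta_1,\theta_2$ are independent and uniform in
$\F_p^\times$, then
\[
\mathbb E\,\codim V(a,b)\le nt\Bigl(\frac ta+\frac tb+\frac{nt}{ab}\Bigr).
\]
\end{lemma}

\begin{proof}
The set $\Gamma=\{(y,r^ey):y\in\F_p^\times,\ e\in S\}\subseteq\F_p^2$ has $nt$ points, with at
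most $t$ on any horizontal or vertical line. Its points index the homomorphisms
$R\to\mathbb C$. Hence $\dim V(a,b)$ is the rank of the complex matrix
\[
\mathcal E=\bigl(\beta^{\theta_1iy_1+\theta_2jy_2}\bigr)_{(y_1,y_2)\in\Gamma,\ (i,j)},
\qquad0\le i<a,\quad0\le j<b.
\]
Put $D_a(u)=\frac1a\sum_{i<a}\beta^{iu}$. The entry of the Hermitian matrix
$G=\mathcal E\overline{\mathcal E}^\tp/(ab)$ at two points with difference $(u_1,u_2)$ is
$D_a(\theta_1u_1)D_b(\theta_2u_2)$. In particular, its diagonal entries are $1$. Each zero
eigenvalue of $G$ contributes $1$ to the squared Frobenius norm of $G-\mathrm{Id}$. So
$\codim V(a,b)$ is at most the sum of the squared moduli of the off-diagonal entries of $G$.

Parseval's identity gives $\sum_{u\in\F_p}|D_a(u)|^2=p/a$. Thus, for $u\ne0$,
\[
\mathbb E\,|D_a(\theta_1u)|^2=\frac{p/a-1}{p-1}\le\frac1a,
\]
and similarly for $D_b$. Consider one row of $G$. At most $t$ of its off-diagonal entries have
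$u_2=0$, and each has expected squared modulus at most $1/a$. At most $t$ have $u_1=0$, and each
contributes at most $1/b$. Each of the others contributes at most $1/(ab)$. Summing over the
$nt$ rows proves the claim.
\end{proof}

\begin{lemma}\label{lem:ideal}
If $V(a,b)$ has codimension $\delta$, then $V(2a,2b)$ contains $K^{S'}$ for some
$S'\subseteq S$ with $|S\setminus S'|\le2\delta/n$.
\end{lemma}

\begin{proof}
Write $V=V(a,b)$ and $N=V(2a,2b)^\perp$. Since $\Q$ is infinite, there is $\lambda\in N$ whose
support $S_0\subseteq S$ contains the support of every element of $N$. Products of two elements
of $V$ lie in $V(2a,2b)$, so $\lambda V\subseteq V^\perp$. Consequently
\[
n|S_0|=\dim\lambda R\le\dim\lambda V+\delta\le2\delta .
\]
Finally, $K^{S\setminus S_0}\subseteq N^\perp=V(2a,2b)$.
\end{proof}

A \emph{linear circuit} is a straight-line program that uses only additions, subtractions and
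multiplications by rational constants. By the transposition principle
\cite[Chapter~13]{BCS97}, a linear circuit of size $L$ with $a$ inputs and $b$ outputs yields
one of size $O(L+a+b)$ for the transposed map. The degree reduction in the next proof is the
reshaping technique of Neiger, Rosenkilde and Solomatov \cite{NRS20}. They work with generic
points. Here Lemmas~\ref{lem:rank} and~\ref{lem:ideal} take the place of genericity.

\begin{proposition}\label{prop:decode}
Put $\ell=\lceil\log_2p\rceil$ and $d=\sqrt{12\ell pt}$, and assume $d\le p/2$. There are
$\theta_1,\theta_2\in\F_p^\times$, a subset $S'\subseteq S$ with $|S'|\ge t/2$, and a linear
circuit of size $\Ot(pt)$ with the following property. For every $C\in\cL_S$, the circuit
computes the skew coefficients $c_e$, $e\in S'$, from the numbers
\[
C[\theta_1i,\theta_2j],\qquad0\le i,j<9d .
\]
These data can be constructed from $p$ and $S$ in time polynomial in $p$.
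\end{proposition}

\begin{proof}
Let $\mathcal A$ be the set of powers of two in $[d,p]$. It has at most $\ell$ elements. The
smallest is less than $2d$ and the largest exceeds $p/2$. For $a\in\mathcal A$ put
$b_a=\lceil d^2/a\rceil\le p$. Both $a$ and $b_a$ are at least $d^2/p=12\ell t$, and
$ab_a\ge12\ell nt$. By Lemma~\ref{lem:rank}, the expected codimension of $V(a,b_a)$ is at most
$nt/(4\ell)$. Fix $\theta_1,\theta_2$ for which the sum of these codimensions over
$a\in\mathcal A$ is at most $nt/4$. Intersecting the sets given by Lemma~\ref{lem:ideal}, we
obtain $S'$ with $|S'|\ge t/2$ and
\[
K^{S'}\subseteq V(2a,2b_a)\qquad\text{for all }a\in\mathcal A .
\]
Let $\iota\in R$ be the indicator of $S'$. For $a\in\mathcal A$ and $0\le l\le3$, we can
therefore fix $F_{a,l}\in\Q[z,w]$ with
\[
\deg_zF_{a,l}<2a,\qquad\deg_wF_{a,l}<2b_a,\qquad\pi(F_{a,l})=\iota\,\pi(z^{2al}).
\]

We first describe a linear circuit that maps $\xi\in K^{S'}$ to a polynomial $P_\xi$ with
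$\pi(P_\xi)=\xi$ and both degrees less than $9d$. Interpolate the values $\xi_e$ at the distinct
nodes $\beta^{\theta_2r^e}$, $e\in S$, by a polynomial in $K[w]$. Write its coefficients as
polynomials in $\beta^{\theta_1}$, which only permutes their coordinates. This gives
$P\in\Q[z,w]$ with $\pi(P)=\xi$, $\deg_zP<p$ and $\deg_wP<t$. Now let $a$ run through
$\mathcal A$ in decreasing order. At the start of step $a$ we have $\deg_zP<8a$. Write
\[
P=\sum_{l=0}^3z^{2al}P_l\quad\text{with }\deg_zP_l<2a,\qquad
\text{and replace $P$ by }\sum_{l=0}^3F_{a,l}P_l .
\]
This multiplies $\pi(P)$ by $\iota$, so $\pi(P)=\xi$ still holds. After the step we have
$\deg_zP<4a$, as the next step requires, and
\[
\deg_wP<t+\sum_{a'\in\mathcal A,\ a'\ge a}2b_{a'}
\le\frac{d^2}a+\frac{8d^2}a=\frac{9d^2}a .
\]
The last step has $d\le a<2d$, so its result $P_\xi$ has the required degrees.

The nodes and the $F_{a,l}$ are fixed, and each step multiplies polynomials whose product has
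$O(d^2)$ coefficients. Fast interpolation and fast polynomial multiplication \cite{CK91,GG13}
thus give a linear circuit of size $\Ot(pt+\ell d^2)=\Ot(pt)$ for $\xi\mapsto P_\xi$.

Let $P_{\xi,ij}$ be the coefficient of $z^iw^j$ in $P_\xi$. By \eqref{eq:sample},
\[
(c,\xi)=\sum_{0\le i,j<9d}P_{\xi,ij}\,C[\theta_1i,\theta_2j]\qquad\text{for all }\xi\in K^{S'} .
\]
So the transposed circuit maps the given numbers to $\Tr(c_e\beta^u)$ for all $e\in S'$ and
$u\in\F_p^\times$. The coefficient of $\beta^u$ in $c_e$ equals
$\frac1p\bigl(\Tr(c_e\beta^{-u})+\sum_{u'\ne0}\Tr(c_e\beta^{u'})\bigr)$. Hence $O(pt)$ further
operations give the $c_e$.

For the construction, try all pairs $(\theta_1,\theta_2)$. The codimensions, the set $S'$ and
the $F_{a,l}$ are found by linear algebra over $\Q$ on matrices of polynomial size.
\end{proof}

\subsection{Monte Carlo matrix multiplication}
The $p\times p$ matrix $(C[i,j])$ equals $XCY$, where $X_{i,k}=\Tr(\beta^iv_k)$ and the $j$-th
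column of $Y$ holds the coordinates of $\beta^j$. Each row of $X$ differs from $(-1,\dots,-1)$
in at most one place. One column of $Y$ has all entries $-1$, and the others are unit vectors.
Multiplying a matrix by $X$ or $Y$ therefore costs $O(p^2)$.

\begin{algorithm}[!ht]
\caption{multiplication with a skew-sparse product}\label{alg:product}
\begin{algorithmic}[1]
\Require $A,B\in\Q^{n\times n}$ and $\nu\in(0,1)$.
\Ensure $AB$, with probability at least $1-\nu$.
\State\label{st:support} compute a candidate $S$ for the skew support of $AB$ by
Lemma~\ref{lem:support}.
\State\label{st:dense} if $48\lceil\log_2p\rceil|S|>p$, multiply $A$ and $B$ directly and
return the result.
\State compute $XA$ and $BY$, and set $M\coloneqq0$.
\While{$S\ne\emptyset$}
\State take $d,\theta_1,\theta_2,S'$ and the circuit of Proposition~\ref{prop:decode} for $S$.
\State\label{st:block} compute $(AB)[\theta_1i,\theta_2j]$, $0\le i,j<9d$, from rows of $XA$
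and columns of $BY$.
\State subtract $M[\theta_1i,\theta_2j]$ and apply the circuit, obtaining $c_e$ for $e\in S'$.
\State set $M\coloneqq M+\varphi(\sum_{e\in S'}c_ex^e)$ and $S\coloneqq S\setminus S'$.
\EndWhile
\State return $M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:product}
Let $0\le\tau\le1$.
\begin{enumerate}[(i)]
\item For every $S\subseteq\Z_n$ with $|S|\le p^\tau$, there is a straight-line program over
$\Q$ of length $O(p^{\mu(\tau)+\epsilon})$ that computes $AB$ for all $A,B\in\Q^{n\times n}$
with $AB\in\cL_S$. It can be constructed from $p$ and $S$ in time polynomial in $p$.
\item Algorithm~\ref{alg:product} returns $AB$ with probability at least $1-\nu$. If $AB$ has
skew-sparsity at most $p^\tau$, it uses $\Ot(p^{\mu(\tau)+\epsilon}+p\log\frac1\nu)$
operations, not counting the construction of the circuits of Proposition~\ref{prop:decode}.
\end{enumerate}
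\end{theorem}

\begin{proof}
For (i), run Algorithm~\ref{alg:product} with the given $S$ in place of Step~\ref{st:support}.
By Proposition~\ref{prop:decode}, the relation $AB-M\in\cL_S$ is preserved by each iteration.
So $M=AB$ at the end.

Let $t$ be the initial size of $S$. If Step~\ref{st:dense} applies, then $p=\Ot(\sqrt{pt})$ and
the cost is $\Ot(\MM(\sqrt{pt},p,\sqrt{pt}))$. Otherwise $d\le p/2$ in every iteration, and
there are $O(\log p)$ iterations. Step~\ref{st:block} costs $\MM(9d,n,9d)$, and the other steps
cost $\Ot(p^2)$. In both cases the total is
\[
\Ot\bigl(p^2+\MM(\sqrt{pt},p,\sqrt{pt})\bigr)=O(p^{\mu(\tau)+\epsilon}).
\]
Part (ii) follows from this and Lemma~\ref{lem:support}. The candidate $S$ is always contained
in the true support, so the cost bound holds for all outcomes of the coin tosses.
\end{proof}

With square multiplication alone, the bound in (i) is
$\Ot(p^2+t^{\omega-2}p^{2+\epsilon}(t/p)^{(3-\omega)/2})$. The last factor is the gain over
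\cite{HYG}. Taking $S=I+J$ gives a deterministic program in the setting of
Theorem~\ref{thm:sumset}.

\section{bit complexity without precomputation}
For integer matrices we can approximate $\widehat A$ and $\widehat B$ numerically, so there is
no need to stay over $\Q$. The following lemma is a deterministic version, for diagonal
patterns, of the compression in \cite{JS15}.

\begin{lemma}\label{lem:hash}
Let $S\subseteq\Z_n$ have size $t\ge1$, and let $k_1,k_2$ be positive integers with
$k_1k_2\le n/(8t)$. In time $\Ot(pt)$ one can find $O(\log p)$ pairs $(U_1,U_2)$ with the
following properties. Each $U_s$ is a $\lceil p/k_s\rceil\times n$ matrix whose columns are unit
vectors. For every matrix $Z$ supported on the positions $(i,i+e)$, $i\in\Z_n$, $e\in S$, each
of these entries occurs at a known position in one of the matrices $U_1ZU_2^\tp$.
\end{lemma}

\begin{proof}
Regard the indices $0,\dots,n-1$ as elements of $\F_p$. The differences $j-i$ of the allowed
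positions $(i,j)$ form a set $\Delta\subseteq\F_p$ of size at most $2t$. For
$\theta\in\F_p^\times$, cut the list $0,\theta,\dots,(p-1)\theta$ into runs of length $k_1$, and
the list $0,k_1\theta,\dots,(p-1)k_1\theta$ into runs of length $k_2$. The last run of each list
may be shorter. Let $U_1$ and $U_2$ sum over these runs.

If two distinct positions contribute to the same entry of $U_1ZU_2^\tp$, their values of $j-i$
differ by $\theta(k_1s_2-s_1)$, where $|s_1|<k_1$, $|s_2|<k_2$ and $(s_1,s_2)\ne(0,0)$. Note
that $0<|k_1s_2-s_1|<k_1k_2$. Say that $\theta$ \emph{isolates} $\delta\in\Delta$ if
$\delta-\delta'\ne\theta u$ for all $\delta'\in\Delta$ and $0<|u|<k_1k_2$. In that case every
allowed position with $j-i=\delta$ is the only allowed position contributing to its entry.

Each pair $(\delta',u)$ excludes at most one $\theta$. So at most $4tk_1k_2\le n/2$ values of
$\theta$ fail to isolate a given $\delta$, and they can be listed in time $\Ot(p)$.
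Lemma~\ref{lem:greedy} now gives $O(\log p)$ values of $\theta$ that together isolate all of
$\Delta$.
\end{proof}

\begin{theorem}\label{thm:bit}
Let $A,B\in\Z^{n\times n}$ have entries of at most $h$ bits. The following bounds require no
precomputation.
\begin{enumerate}[(i)]
\item If $AB$ has skew-sparsity at most $p^\tau$, it can be computed with probability at least
$1-\nu$ by $\Ot(p^{\mu(\tau)+\epsilon}h+p^2\log\frac1\nu)$ bit operations. If a set $S$ with
$AB\in\cL_S$ and $|S|\le p^\tau$ is given, the algorithm is deterministic and the last term is
absent.
\item Let $\kappa\in(0,1]$ satisfy $\omega(1,\kappa,1)\le3\kappa$. By \eqref{eq:rect} one may
take $\kappa=(1+\sqrt3)/4$. If $A\in\cL_I$, $B\in\cL_J$ and $T=|I+J|$, then $AB$ can be computed
deterministically by $\Ot((p^2+pT^{2\kappa+\epsilon})h)$ bit operations.
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe the algorithms in exact complex arithmetic. Both compute $\widehat A$ and
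$\widehat B$, then $Z=\widehat A\widehat B$, and finally $AB=W^{-1}ZW$. The conjugations consist
of $O(p)$ cyclic convolutions.

(i) Find $S$ by Lemma~\ref{lem:support} if it is not given, and put $t=|S|$. If $t=0$, return
zero. If $t>n/8$, multiply directly. Otherwise apply Lemma~\ref{lem:hash} with
$k_1=k_2=\lfloor\sqrt{n/(8t)}\rfloor$. By \eqref{eq:diag}, we can read $Z$ from $O(\log p)$
products $(U_1\widehat A)(\widehat BU_2^\tp)$. Each costs
$O(p^2+\MM(\sqrt{pt},p,\sqrt{pt}))$.

(ii) The matrices $\widehat A$ and $\widehat B$ are supported on the cyclic diagonals indexed by
$I$ and $J$. Transposing their product if necessary, assume $|I|\le|J|$. If $|J|\le T^\kappa$,
multiply them term by term at cost $O(pT^{2\kappa})$. Otherwise choose $J_0\subseteq J$ of size
$\lceil T^\kappa\rceil$. Lemma~\ref{lem:greedy}, applied to the sets $j+J_0$, $j\in\Z_n$, covers
$\Z_n$ by $\Ot(p/T^\kappa)$ translates $y-J_0$. Partition the columns of $\widehat A$
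accordingly. The nonzero entries of one part lie in the $T$ rows indexed by $y-(I+J)$. So
$\widehat A$ can be multiplied by any $n\times O(T)$ matrix at cost
\[
\Ot\bigl(pT^{-\kappa}\,\MM(T,T^\kappa,T)\bigr)=\Ot(pT^{2\kappa+\epsilon}).
\]
If $T>n/8$, apply this to $\widehat B$. Otherwise apply it to the matrices
$\widehat BU_2^\tp$ given by Lemma~\ref{lem:hash} for $S=I+J$, $k_1=1$ and
$k_2=\lfloor n/(8T)\rfloor$. This yields $Z$.

To obtain the bit bounds, replace the $O(p)$ distinct entries of $W$ and $W^{-1}$ by Gaussian
dyadic numbers within $2^{-b}$ of them. This costs $\Ot(pb)$ bit operations \cite{BZ10}. Carry
out all later steps exactly, ignoring positions that are zero in exact arithmetic. Each output
is a sum of $p^{O(1)}$ terms. Each term is a product of an entry of $A$, an entry of $B$ and six
entries of $W^{\pm1}$, and the latter have modulus at most $1$. So the error is at most
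$p^{O(1)}2^{2h-b}$. For a suitable $b=2h+O(\log p)$, rounding to the nearest integer gives $AB$.
The convolutions and matrix products are applied to numbers of $O(b)$ bits. By Kronecker
substitution and Subsection~\ref{subsec:rect}, they cost $\Ot(h)$ times the operation counts
above.
\end{proof}

\section{a matching lower bound}
We consider \emph{computation trees} over $\Q$ \cite[Chapter~4]{BCS97} with coin tosses. A step
is an operation $+,-,\times,/$ on inputs, rational constants or earlier results, a branch on a
test $=0$ or $\ge0$, or a branch on a coin toss. The tree may depend arbitrarily on $p$ and $S$.
Algorithm~\ref{alg:product}, with its circuits built in, is such a tree.

Fix $S\subseteq\Z_n$ of size $t\ge1$. We say that a tree \emph{multiplies into $\cL_S$ in $L$
steps} if, for all $A,B\in\Q^{n\times n}$ with $AB\in\cL_S$, it returns $AB$ within $L$ steps
with positive probability. Nothing is required on other inputs.

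\subsection{from trees to quadratic maps}
We apply Strassen's elimination of divisions \cite{Str73} along curves on which the product is
constant.

\begin{lemma}\label{lem:quad}
Suppose that some tree multiplies into $\cL_S$ in $L$ steps. Then $L\ge n^2$. Moreover, there is
a linear map $\Lambda\colon\Q^{n\times n}\to\Q^{n\times n}$ of rank at least $nt$ such that all
entries of $\Lambda(Z^2)$ lie in the span of $L$ products of two linear forms in $Z$.
\end{lemma}

\begin{proof}
The space $\cL_S$ contains the invertible matrix $\varphi(x^e)$ for $e\in S$. So the pairs
$(A,C)$ of invertible matrices are Zariski dense in $\Q^{n\times n}\times\cL_S$. For each such
pair, some path of length at most $L$ returns $C$ on the input $(A,A^{-1}C)$. There are finitely
many such paths, so one of them does this for a Zariski dense set of pairs. Let $(A_0,C_0)$
belong to this set and put $B_0=A_0^{-1}C_0$. The arithmetic steps on the path compute a
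rational map $\Phi$. All intermediate results are regular at $(A_0,B_0)$, all divisors are
nonzero there, and by density
\begin{equation}\label{eq:identity}
\Phi(A,A^{-1}C)=C
\end{equation}
as rational functions on $\Q^{n\times n}\times\cL_S$.

Take $e\in S$ and $C=\varphi(cx^e)$, where $c=\sum_{u\ne0}\gamma_u\beta^u$, and put
$\gamma_0=0$. For $u,v\in\F_p^\times$, the coefficient of $\beta^u$ in $C(\beta^v)$ is
$\gamma_{u-r^ev}-\gamma_{-r^ev}$. Hence the $n^2$ entries of $C$ are distinct nonzero linear
forms on $\cL_S$. None of them equals an entry of $A$ or of $A^{-1}C$, as one sees by scaling
$A$. So each output needs its own step, and $L\ge n^2$.

Expand all intermediate results at $(A_0,B_0)$, and denote homogeneous parts by subscripts. We
have
\[
(uv)_2=u_0v_2+v_0u_2+u_1v_1,\qquad v_0\,(u/v)_2=u_2-(u/v)_0v_2-(u/v)_1v_1 .
\]
Each step thus adds at most one product of two linear forms to the span needed for the
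quadratic parts. So the entries of $\Phi_2$ lie in the span of $L$ such products.

Put $\Lambda(N)=\Phi_1(0,NB_0)$. Substituting $(A_0,C_0+sC)$ in \eqref{eq:identity} and
comparing coefficients of $s$ gives $\Phi_1(0,A_0^{-1}C)=C$ for all $C\in\cL_S$. Since $B_0$ is
invertible, $\Lambda$ has rank at least $nt$. Next substitute $(A_0(\mathrm{Id}+sZ),C_0)$. The
second argument of $\Phi$ becomes $B_0-sZB_0+s^2Z^2B_0-\cdots$, and the coefficient of $s^2$
gives
\[
\Lambda(Z^2)=-\Phi_2(A_0Z,-ZB_0).
\]
This proves the last assertion.
\end{proof}

\subsection{extracting a rectangular product}
We know nothing about $\Lambda$ except its rank. We therefore degenerate it to a coordinate
projection. The use of Borel-fixed subspaces for border rank is well established; see for
example \cite{LM17}.

\begin{lemma}\label{lem:borel}
Let $\lambda_1,\dots,\lambda_D$ be linearly independent linear forms on
$\mathbb C^{k\times k}$, with $D\ge1$. Suppose that the bilinear map
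$(P,Q)\mapsto(\lambda_i(PQ))_i$ on $k\times k$ matrices has border rank at most $L'$. Then
$\underline R(\langle a,k,c\rangle)\le L'$ for some $a,c$ with $ac\ge D/(1+\ln k)$.
\end{lemma}

\begin{proof}
The border rank depends only on the span of the $\lambda_i$. The $D$-dimensional spaces of forms
for which it is at most $L'$ make up a nonempty Zariski closed subset of the Grassmannian. This
subset is stable under the substitutions $N\mapsto G_1NG_2$ with $G_1,G_2$ invertible, because
$G_1PQG_2=(G_1P)(QG_2)$. Restrict to lower triangular $G_1$ and upper triangular $G_2$. A
connected solvable algebraic group acting on a nonempty projective variety has a fixed point
\cite[Theorem~10.4]{Bor91}. So we may assume that the span is stable under these substitutions.

The diagonal torus acts on the forms $N\mapsto N_{ij}$ by distinct characters, so the span is
generated by $D$ of these forms. By stability under triangular matrices, if it contains $N_{ij}$
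then it contains $N_{i'j'}$ for all $i'\le i$ and $j'\le j$. The $D$ positions therefore form a
Young diagram, with row lengths $c_1\ge\dots\ge c_k$. Since
$D=\sum_ac_a\le(1+\ln k)\max_a(ac_a)$, the diagram contains an $a\times c$ rectangle of the
required area. The entries of $PQ$ in this rectangle form the product $\langle a,k,c\rangle$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $S\subseteq\Z_n$ be any set of size $t=p^\tau\ge1$. If a computation tree multiplies into
$\cL_S$ in $L$ steps, then $L=\Omega(p^{\mu(\tau)}/\log p)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:quad} we have $L\ge n^2$. This settles the case $\mu(\tau)=2$, which includes
$t=1$. So assume $t\ge2$, and assume that $p$ is large enough that
$k=\lfloor n/3\rfloor\ge p/4$.

Take $\Lambda$ from Lemma~\ref{lem:quad}. There are $nt$ matrix units with linearly independent
images under $\Lambda$, and at least $n(t-1)\ge pt/4$ of them are off the diagonal. Choose
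disjoint index sets $N_1,N_2,N_3$ of size $k$ uniformly at random. A given off-diagonal position
lies in $N_1\times N_3$ with probability $k^2/(n(n-1))\ge1/16$. So for some choice, the
restriction of $\Lambda$ to the block $N_1\times N_3$ has rank $D\ge pt/64$.

Let $Z$ have a block $P$ in position $N_1\times N_2$, a block $Q$ in position $N_2\times N_3$,
and zeros elsewhere. The only nonzero block of $Z^2$ is $PQ$, in position $N_1\times N_3$. The
part of a product of two linear forms in $Z$ that is bilinear in $(P,Q)$ has rank at most $2$.
So $D$ independent linear forms in $PQ$ define a bilinear map of rank at most $2L$. By
Lemma~\ref{lem:borel},
\[
\underline R(\langle a,k,c\rangle)\le2L\qquad\text{for some $a,c$ with }\quad
ac\ge\frac{pt}{64(1+\ln p)} .
\]
Put $\alpha=\frac12\log_p(ac)$. By \eqref{eq:border}, symmetry and convexity,
$p^{\omega(\alpha,\log_pk,\alpha)}\le2L$. Now replace the two outer arguments by
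$\frac{1+\tau}2$ and the middle one by $1$. This multiplies the left-hand side by at most
$64(1+\ln p)\cdot4$. Hence
\[
p^{\omega(\frac{1+\tau}2,1,\frac{1+\tau}2)}\le512\,(1+\ln p)\,L .\qedhere
\]
\end{proof}

Theorems~\ref{thm:product} and~\ref{thm:lower} together determine the exponent.

\begin{corollary}
Fix $\tau\in[0,1]$ and $\nu\in(0,1)$. Consider computation trees over $\Q$ that compute $AB$
with probability at least $1-\nu$ whenever $AB$ has skew-sparsity at most $p^\tau$. The least
worst-case number of steps of such a tree on these inputs is $p^{\mu(\tau)+o(1)}$. The same
holds for deterministic trees if the skew support of $AB$ is promised to lie in a prescribed
set of size $p^{\tau+o(1)}$, whichever set is prescribed.
\end{corollary}

\section{Conclusion}
For skew-sparse factors with a sumset of size $T$, we obtained a deterministic algorithm with
arithmetic complexity $\Ot(p^2+pT^{2\omega/3+\epsilon})$. With the current bounds on matrix
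multiplication, it extends the range of exponent $2$ from $T\le p^{1/2}$ to $T\le p^{2/3}$. For
arbitrary factors with a skew-sparse product, we determined the exact exponent $\mu(\tau)$ of
the non-uniform arithmetic complexity, and attained it uniformly in bit complexity.

Two questions remain open. We do not know whether $\mu(\tau)$ can be attained by arithmetic
operations in $\Q$ without precomputation. We also do not know the optimal exponent for
skew-sparse factors when $T>p^{2/3}$, since Theorem~\ref{thm:lower} needs arbitrary factors.

\end{document}
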